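# The Constant in the Intersection Formula for Convex Sets in Random Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the best constant in the metric intersection formula is when two compact convex sets of $\mathbb R^n$, $n\ge2$, are in a typical relative position. Assume that their dimensions add up to at least $n$, and move one of them by a uniform random isometry, conditionally on the sets meeting. Then the constant exceeds $\lambda>1$ with probability at most $20n^2/(\lambda^2-1)$ and has mean at most $1+9n$, whatever the shapes and sizes of the sets. The order in $n$ is optimal, and the decay $\lambda^{-2}$ is exact whenever neither set is a point. The estimate also controls, simultaneously, the subdifferentials of all associated marginal functions with convex $1$-Lipschitz objectives. Under translations alone, the constant belongs to the Lorentz space $L^{1,n/2}$, and this cannot be improved. In particular, it is always integrable in the plane, but need not be for $n\ge3$.

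**Key Words.** Intersection formula; marginal function; subdifferential; error bound; kinematic formula

**AMS Subject Classifications:** 49J53; 52A22; 60D05; 90C25; 90C31.

## 1 Introduction

Much of subdifferential calculus follows from one metric inequality. Two closed convex sets $C,D\subset\mathbb R^n$ satisfy the *intersection formula* at $y_0\in C\cap D$, with constant $a$, if
$$d(y,C\cap D)\le a\,\big(d(y,C)+d(y,D)\big)\tag{1}$$
for all $y$ near $y_0$. Let $a(C,D)\in[1,\infty]$ be the least $a\ge1$ that serves at every $y_0\in C\cap D$. Calculus rules only require some finite constant. In the next two situations its size matters.

**Marginal functions.** Consider the parametric program
$$m(x)=\inf\{f(x,y):y\in F(x)\},\qquad F(x)=C\cap(D+x).\tag{2}$$
Subgradients of $m$ at $0$ are obtained by splitting a normal to $C\cap D$ into a normal to $C$ and a normal to $D$. The number $a(C,D)$ measures how long the two parts may have to be.

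**Alternating projections.** Projecting a point of one set onto the other multiplies its distance to $C\cap D$ by at most $(1-a(C,D)^{-2})^{1/2}$; see [4].

An and Jourani [2] use intersection formulas to compute subdifferentials of convex marginal functions, and discuss conditions under which a finite constant exists. The standard quantitative estimate goes back to Robinson [12]. It bounds the constant by a diameter divided by the distance to infeasibility. Generic regularity results such as [6, 15] are qualitative, and the average analysis in [1] concerns the inverse distance to ill-posed problems.

Our purpose is to determine the size of the constant itself for a typical position of the sets. Robinson's estimate cannot do this, since its mean is infinite. We prove two results for compact convex sets $C,D\subset\mathbb R^n$, $n\ge2$.

First, suppose that $\dim C+\dim D\ge n$, and let $g$ be a uniform random isometry conditioned on $C\cap gD\ne\emptyset$. For an explicit number $\kappa\le n^2/4$, positive unless one of the sets is a point, Theorem 4.1 gives
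$$\mathbb P\{a(C,gD)>\lambda\}\le\frac{80\kappa}{\lambda^2-1}\quad(\lambda>1),\qquad \liminf_{\lambda\to\infty}\lambda^2\,\mathbb P\{a(C,gD)>\lambda\}\ge\frac{\kappa}{2(n-1)}.$$
The upper bound comes from comparing the measure of the bad translations with the volume that a Minkowski sum gains when one summand is randomly sheared.

Second, Theorem 4.2 shows that the function $x\mapsto a(C,D+x)$ on $C-D$ belongs to $L^{1,n/2}$, and that nothing better holds in general.

Section 2 collects the facts we use from integral geometry. Section 3 relates the constant to normal cones and marginal functions. The two theorems are proved in Section 4. Section 5 discusses earlier results and sharpness, and Section 6 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, the norm is Euclidean, and $\mathbb B$ is the closed unit ball. We write $\mathcal K^n$ for the family of nonempty compact convex subsets of $\mathbb R^n$, $d_H$ for the Hausdorff distance, and $h_C$ for the support function of $C$. The normal cone $N(y;C)$ and the subdifferential $\partial$ are those of convex analysis. The symbol $c_n$ denotes positive constants depending only on $n$.

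Let $V_0,\dots,V_n$ be the intrinsic volumes, so that $V_k(C)>0$ exactly when $k\le\dim C$. Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, and put $\alpha_k=\binom nk^{-1}\omega_k\omega_{n-k}/\omega_n$. The letters $\rho,\rho_1,\rho_2$ denote independent Haar-distributed elements of $O(n)$. We use three classical facts; see [16, Chapters 4 and 6].

* *Principal kinematic formula.* For $C,D\in\mathcal K^n$,
$$W(C,D):=\mathbb E\operatorname{vol}(C+\rho D)=\sum_{k=0}^n\alpha_kV_{n-k}(C)V_k(D).\tag{3}$$
* *Hadwiger's theorem.* A continuous, isometry invariant valuation on $\mathcal K^n$ that is homogeneous of degree $k$ is a multiple of $V_k$.
* *Polytopes.* If $C$ is a polytope, then $V_k(C)=\sum_Q\gamma(Q)V_k(Q)$, where $Q$ runs over the $k$-faces. The external angle $\gamma(Q)$ is the fraction of the normal space of $Q$ occupied by its normal cone.

We equip the isometries $gy=\rho y+t$ with the measure $d\rho\,dt$. Since $C\cap gD\neq\emptyset$ means $t\in C-\rho D$, the isometries for which the sets meet have total measure $W(C,D)$. This is positive exactly when $\dim C+\dim D\ge n$. In that case $\mathbb P$ denotes the normalized restriction of the measure to these isometries, and we put
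$$\pi_k=\frac{\alpha_kV_{n-k}(C)V_k(D)}{W(C,D)},\qquad \kappa=\kappa(C,D)=\sum_{k=0}^nk(n-k)\pi_k.$$
The weights $\pi_k$ add up to one, so $\kappa\le n^2/4$. Moreover, $\kappa>0$ unless $C$ or $D$ is a point.

A measurable function $h\ge0$ belongs to the *Lorentz space* $L^{1,r}$, $1\le r<\infty$, if
$$\|h\|_{1,r}:=\Big(\int_0^\infty\big(\lambda\operatorname{vol}\{h>\lambda\}\big)^r\,\frac{d\lambda}{\lambda}\Big)^{1/r}<\infty.$$
These spaces increase with $r$, and $L^{1,1}=L^1$. A nonincreasing function $\psi\ge0$ on $(0,1]$ belongs to $L^{1,r}$ if and only if $\int_0^1(\tau\psi(\tau))^r\,d\tau/\tau<\infty$.

## 3 The constant in the intersection formula

Let $C,D$ be closed convex sets with a common point. A constant that serves in (1) near every $y_0\in C\cap D$ serves for all $y\in\mathbb R^n$. Indeed, as $y$ moves towards its projection onto $C\cap D$, the left side decreases linearly to zero, while the right side is convex and vanishes at the endpoint.

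Call $(p,q)$ a *normal pair* of $(C,D)$ at $y\in C\cap D$ if $p\in N(y;C)$ and $q\in N(y;D)$. Put
$$s(C,D)=\max\big\{1,\ \sup\{\|q\|:(p,q)\text{ is a normal pair at some point},\ \|p+q\|\le1\}\big\}.$$
Let $F$ be as in (2). If $(p,q)$ is a normal pair of $(C,D+x)$ at $y$, then adding the two normal cone inequalities gives
$$\langle p+q,y'-y\rangle\le\langle q,x'-x\rangle\qquad\text{whenever }y'\in F(x').\tag{4}$$

The following facts are essentially known (see [2, 10, 12]). We include the short proofs.

**Proposition 3.1.** *Write $a=a(C,D)$ and $s=s(C,D)$.*

(i) *For $\lambda>1$, one has $s>\lambda$ if and only if there are $y\in C\cap D$ and unit vectors $u\in N(y;C)$, $v\in-N(y;D)$ with $\angle(u,v)<\arcsin(1/\lambda)$. In particular, $s(C,D)=s(D,C)$.*

(ii) *One has $a\le s$.*

(iii) *If $a<\infty$, every unit vector of $N(y;C\cap D)$ equals $p+q$ for a normal pair at $y$ with $\|p\|,\|q\|\le a$.*

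(iv) *If $C$ is compact and $r\mathbb B\subset C-D$ with $r>0$, then $r\|q\|\le\|p+q\|\operatorname{diam}C$ for every normal pair. Hence $s\le\max\{1,\operatorname{diam}C/r\}$.*

(v) *If $C$ is compact and $f$ is convex and $1$-Lipschitz on $\mathbb R^n\times\mathbb R^n$, the marginal function (2) satisfies $\partial m(0)\subset(1+s)\mathbb B$.*

*Proof.* (i) The inequality $s>\lambda$ means that $\|q\|>\lambda\|p+q\|$ for some normal pair, which forces $p,q\ne0$. Now use the identity $\min_{r\ge0}\|ru-v\|=\sin\min\{\angle(u,v),\pi/2\}$ for unit vectors.

(ii) Suppose that $s<\infty$. Then $N(y;C)\cap-N(y;D)=\{0\}$ for all $y\in C\cap D$, so $N(y;C\cap D)=N(y;C)+N(y;D)$ by [13, Theorem 6.42]. Let $z\notin C\cap D$ have projection $y$ onto $C\cap D$, and write $(z-y)/\|z-y\|=p+q$ accordingly. By the symmetry of $s$, both terms have norm at most $s$. Therefore
$$d(z,C\cap D)=\langle p,z-y\rangle+\langle q,z-y\rangle\le s\,\big(d(z,C)+d(z,D)\big).$$

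(iii) Inequality (1) gives $\partial d(y,C\cap D)\subset a\,\partial d(y,C)+a\,\partial d(y,D)$. For a convex set $A\ni y$, one has $\partial d(y,A)=\mathbb B\cap N(y;A)$; see [2, Proposition 2.1].

(iv) For $q\ne0$, apply (4) with $x=0$ and $x'=-rq/\|q\|$.

(v) Let $y_0$ be a minimizer for $x=0$. The normals to the graph of $F$ at $(0,y_0)$ are the vectors $(-q,p+q)$, where $(p,q)$ is a normal pair at $y_0$. Since $f$ is continuous, the subdifferential formula of [3] (restated in [2, Theorem 5.1]) applies and reads
$$\partial m(0)=\{x^*-q:\ (x^*,y^*)\in\partial f(0,y_0),\ (p,q)\text{ a normal pair at }y_0,\ p+q=-y^*\}.$$
Here $\|x^*\|,\|y^*\|\le1$, so $\|q\|\le s$. □

The sets defined below by conditions on normal vectors are $\sigma$-compact, because normal cone mappings have closed graphs. The function $g\mapsto a(C,gD)$ is lower semicontinuous on its domain. Thus all the events we consider are measurable.

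## 4 Main results

Fix a unit vector $e$, and let $P$ be the orthogonal projection onto $e^\perp$. For $\xi\in e^\perp$ consider the shear
$$S_\xi z=z+\langle\xi,z\rangle e.$$
For $A,B\in\mathcal K^n$ and $\eta>0$, let $E_\eta(A,B)$ be the set of sums $y+z$, with $y\in A$ and $z\in B$, for which there are $\bar u\in N(y;A)$ and $\bar v\in N(z;B)$ satisfying
$$\langle\bar u,e\rangle=\langle\bar v,e\rangle\in\{-1,1\},\qquad\|\bar u-\bar v\|\le\eta.\tag{5}$$

Three lemmas prepare the first theorem. The volume of $A+S_\xi B$ is convex in $\xi$, by the argument of Rogers and Shephard [14]. The first lemma shows that the resulting gap in Jensen's inequality controls $E_\eta(A,B)$.

**Lemma 4.1.** *If $G$ is a standard Gaussian vector of $e^\perp$, then*
$$0.083\operatorname{vol}E_\eta(A,B)\le\mathbb E\operatorname{vol}(A+S_{\eta G}B)-\operatorname{vol}(A+B).$$

*Proof.* For $x\in P(A+B)$ define the marginal functions
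$$m_x^\pm(\xi)=\max\{\pm(\langle e,y+z\rangle+\langle\xi,z\rangle):\ y\in A,\ z\in B,\ P(y+z)=x\}.$$
Since $PS_\xi=P$, we have
$$\operatorname{vol}(A+S_\xi B)=\int_{P(A+B)}\big(m_x^+(\xi)+m_x^-(\xi)\big)\,dx.\tag{6}$$

Fix $x$, and let $(y_0,z_0)$ be a maximizer for $m_x^+(0)$. Let $(y,z)$ satisfy $P(y+z)=x$ and (5) with the value $+1$. Then $y_0+z_0-y-z=be$ for some $b\ge0$, and
$$b=\langle\bar u,y_0-y\rangle+\langle\bar u,z_0-z\rangle\le\langle\bar u-\bar v,z_0-z\rangle\le\eta\|z-z_0\|.$$
Both $(y_0,z_0)$ and $(y,z)$ are feasible for $m_x^+(\xi)$. Hence
$$m_x^+(\xi)-m_x^+(0)-\langle\xi,z_0\rangle\ge\big(\langle\xi,z-z_0\rangle-b\big)_+.$$
Put $\xi=\eta G$ and take expectations. With $G_1$ a standard real Gaussian variable, we get
$$\mathbb E\,m_x^+(\eta G)-m_x^+(0)\ge\mathbb E\big(\eta\|z-z_0\|G_1-b\big)_+\ge b\,\mathbb E(G_1-1)_+\ge0.083\,b.$$
So all such sums $y+z$ lie in one segment of length $(\mathbb E\,m_x^+(\eta G)-m_x^+(0))/0.083$.

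Replacing $A,B$ by $-A,-B$ gives the corresponding bound, with $m_x^-$, for the value $-1$ in (5). Add the two bounds, integrate in $x$, and use (6). □

In the next two lemmas, $C,D\in\mathcal K^n$ and $\dim C+\dim D\ge n$.

**Lemma 4.2.** *For every $\xi\in e^\perp$,*
$$\mathbb E\operatorname{vol}(\rho_1C+S_\xi\rho_2D)\le W(C,D)\Big(1+\frac{\kappa\|\xi\|^2}{2n(n-1)}\Big).$$

*Proof.* By (3), the left side equals $\sum_k\alpha_kV_{n-k}(C)\,\mathbb EV_k(S_\xi\rho_2D)$. Hadwiger's theorem gives $\mathbb EV_k(S_\xi\rho_2D)=\chi_kV_k(D)$, with $\chi_k$ independent of $D$. Clearly $\chi_0=\chi_n=1$. For $0<k<n$, evaluation on a unit $k$-cube gives
$$\chi_k=\mathbb E\|S_\xi\rho e_1\wedge\dots\wedge S_\xi\rho e_k\|.$$
The $\binom nk$ vectors $\rho e_{i_1}\wedge\dots\wedge\rho e_{i_k}$, $i_1<\dots<i_k$, are identically distributed and form an orthonormal basis of $\bigwedge^k\mathbb R^n$. By the Cauchy–Schwarz inequality, $\binom nk\chi_k^2$ is therefore at most the sum of the squares of the $k\times k$ minors of $S_\xi$.

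In a suitable orthonormal basis, $S_\xi$ is the identity matrix with one additional off-diagonal entry $\|\xi\|$. That sum is thus $\binom nk+\binom{n-2}{k-1}\|\xi\|^2$, and
$$\chi_k\le\Big(1+\frac{k(n-k)}{n(n-1)}\|\xi\|^2\Big)^{1/2}\le1+\frac{k(n-k)}{2n(n-1)}\|\xi\|^2.$$
Summing over $k$ completes the proof. □

For the lower bound we test the constant on one random linear objective. The next proof adapts the classical derivation of local kinematic formulas through polytopes; compare [8] and [16, Section 4.4].

**Lemma 4.3.** *Let $g$ have law $\mathbb P$, and let $w$ be an independent standard Gaussian vector of $\mathbb R^n$. Almost surely $(C,gD)$ has exactly one normal pair $(p,q)$ with $p+q=w$. As $\theta\downarrow0$,*
$$\mathbb P\{p\ne0,\ q\ne0,\ \angle(p,-q)<\theta\}=\Big(\frac{\kappa}{2(n-1)}+o(1)\Big)\theta^2.$$

*Proof. Step 1: existence and uniqueness.* Fix $\rho$ and $w$. Almost every $t\in C-\rho D$ is an interior point at which the convex function
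$$m(t)=\min\{-\langle w,y\rangle:y\in C\cap(\rho D+t)\}$$
is differentiable. For such $t$, a normal pair with sum $w$ exists at any minimizer, by Proposition 3.1(ii)–(iv). By (4), every normal pair with sum $w$ satisfies $-q\in\partial m(t)$. Hence the pair is unique.

*Step 2: reduction to subspaces.* For subspaces $U,U'$ of dimensions $k,n-k$, let $[U,U']$ be the absolute determinant of an orthonormal basis of $U$ followed by one of $U'$. Recall that $[U,U']=[U^\perp,U'^\perp]$.

Take $U,U'$ uniformly distributed, independent of each other and of $w$. Formula (3), applied to two cubes, gives $\mathbb E[U,U']=\alpha_k$. Decompose $w=p+q$ with $p\in U$ and $q\in U'$. Let $\nu_k$ be the law of
$$\Theta=(\|p\|,\|q\|,\langle p,q\rangle)$$
under the weight $[U,U']/\alpha_k$. We claim that, for the pair of Step 1, $\Theta$ has law $\sum_k\pi_k\nu_k$.

Suppose first that $C,D$ are polytopes. Almost surely the minimizer is unique and lies in the relative interiors of faces $Q$ of $C$ and $gQ'$ of $gD$ with $\dim Q+\dim Q'=n$. Indeed, faces with a smaller dimension sum almost surely do not meet. For a larger sum, their normal spaces span a proper subspace, which almost surely misses $w$.

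Fix such faces, with direction spaces $L,L'$ and $\dim L'=k$. The translations for which their relative interiors meet have volume $V_{n-k}(Q)V_k(Q')[L,\rho L']$. Write $w=p+q$ with $p\in L^\perp$ and $q\in\rho L'^\perp$. The common point of the faces is the minimizer exactly when $p$ and $\rho^{-1}q$ lie in the normal cones of $Q$ and $Q'$, respectively.

Now replace $(\rho,w)$ by $(\sigma\rho\sigma',\sigma w)$, where $\sigma,\sigma'$ are independent Haar elements of the subgroups of $O(n)$ fixing $L,L'$ pointwise. This preserves the law of $(\rho,w)$ and the values of $[L,\rho L']$ and $\Theta$. It replaces $p$ by $\sigma p$, and $\rho^{-1}q$ by $\sigma'^{-1}\rho^{-1}q$. Averaging over $\sigma,\sigma'$ therefore turns the two cone conditions into the factor $\gamma(Q)\gamma(Q')$. So these faces contribute
$$W(C,D)^{-1}\,\gamma(Q)V_{n-k}(Q)\,\gamma(Q')V_k(Q')\,\alpha_k\nu_k$$
to the law of $\Theta$. Summing over the faces proves the claim for polytopes.

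In general, take polytopes $C_i\supset C$ and $D_i\supset D$ converging to $C$ and $D$. For almost every $(g,w)$ with $C\cap gD\ne\emptyset$, the corresponding pairs $(p_i,q_i)$ are bounded, by Proposition 3.1(iv). Every cluster point is a normal pair of $(C,gD)$ with sum $w$, so $(p_i,q_i)\to(p,q)$. The isometries for which only the approximating sets meet have measure $W(C_i,D_i)-W(C,D)\to0$. The claim follows by testing against bounded continuous functions and using the continuity of the intrinsic volumes.

*Step 3: the angle.* Under $\nu_0$ and $\nu_n$, one of $p,q$ vanishes. Let $0<k<n$. The substitution $w=p+q$ has Jacobian $[U,U']$. Introduce polar coordinates $p=ru$ in $U$ and $q=-r'v$ in $U'$. The law of $\phi=\angle(u,v)$ under $\nu_k$ is then obtained by choosing $u,v$ uniformly in the unit spheres of $U,U'$ and applying a weight proportional to $[U,U']^2J(\phi)$, where
$$J(\phi)=\int_0^\infty\!\!\int_0^\infty r^{k-1}r'^{\,n-k-1}\exp\big(-\tfrac12\|ru-r'v\|^2\big)\,dr\,dr'.$$

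Before weighting, $u,v$ are independent and uniform on the sphere of $\mathbb R^n$, so $\phi$ has density proportional to $\sin^{n-2}\phi$. Given $u,v$, generate $U$ by $u$ and $k-1$ independent standard Gaussian vectors, and $U'$ by $v$ and $n-k-1$ further ones. The squared determinant of these $n$ vectors has conditional mean $(n-2)!\sin^2\phi$. It also equals $[U,U']^2$ times the squared volumes of the two generating parallelepipeds. These volumes are independent of $(u,v,U,U')$. Hence $\mathbb E([U,U']^2\mid u,v)$ is proportional to $\sin^2\phi$.

In $J$ substitute $r=R\sin(\beta+\phi)/\sin\phi$ and $r'=R\sin\beta/\sin\phi$, with $0<\beta<\pi-\phi$. Then $\|ru-r'v\|=R$ and $dr\,dr'=R\,dR\,d\beta/\sin\phi$. Altogether, the density of $\phi$ is proportional to
$$\sin\phi\int_0^{\pi-\phi}\sin^{k-1}(\beta+\phi)\,\sin^{n-k-1}\beta\,d\beta.\tag{7}$$
Put $I_j=\int_0^\pi\sin^j\beta\,d\beta$. Setting $\beta'=\beta+\phi$ and expanding $\sin(\beta'-\beta)$, we find that the integral of (7) over $(0,\pi)$ is
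$$\Big(\frac1{n-k}+\frac1k\Big)I_n=\frac{n-1}{k(n-k)}\,I_{n-2}.$$
As $\phi\downarrow0$, expression (7) is asymptotic to $\phi I_{n-2}$. Thus $\nu_k\{\phi<\theta\}\sim k(n-k)\theta^2/(2(n-1))$, and Step 2 gives the result. □

We can now state the first theorem.

**Theorem 4.1.** *Let $n\ge2$, let $C,D\in\mathcal K^n$ satisfy $\dim C+\dim D\ge n$, and let $g$ have law $\mathbb P$. For every $\lambda>1$,*
$$\mathbb P\{a(C,gD)>\lambda\}\le\mathbb P\{s(C,gD)>\lambda\}\le\frac{80\kappa}{\lambda^2-1}\le\frac{20n^2}{\lambda^2-1}.\tag{8}$$
*Consequently,*
$$\mathbb E\,a(C,gD)\le\mathbb E\,s(C,gD)\le1+18\sqrt\kappa\le1+9n.\tag{9}$$
*In the other direction,*
$$\liminf_{\lambda\to\infty}\lambda^2\,\mathbb P\{a(C,gD)>\lambda\}\ge\frac{\kappa}{2(n-1)}.\tag{10}$$
*In particular, if neither set is a point and $r>0$, then $\mathbb E\,a(C,gD)^r<\infty$ if and only if $r<2$.*

*Proof.* Put $\theta=\arcsin(1/\lambda)$ and $\eta=2\sqrt n\tan\theta$. For $A,B\in\mathcal K^n$, let $Z(A,B)$ be the set of sums $y+z$, with $y\in A$ and $z\in B$, that admit unit vectors $u\in N(y;A)$, $v\in N(z;B)$ with $\angle(u,v)<\theta$. By Proposition 3.1(i),
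$$W(C,D)\,\mathbb P\{s(C,gD)>\lambda\}=\mathbb E\operatorname{vol}Z(C,-\rho D).\tag{11}$$

Fix $t\in Z(A,B)$, with corresponding vectors $u,v$ at angle $\phi<\theta$. In a plane containing them, give $u,v$ the polar angles $\pm\phi/2$. Let $(R,\beta)$ be the polar coordinates of the projection of $e'=\rho_1^{-1}e$ onto this plane. Then
$$\langle u,e'\rangle\langle v,e'\rangle=\tfrac12R^2(\cos2\beta+\cos\phi),\qquad\big\|\langle v,e'\rangle u-\langle u,e'\rangle v\big\|=R\sin\phi.$$
The variables $R,\beta$ are independent, and $\beta$ is uniform. The event $R^2\ge1/n$ has probability $(1-1/n)^{(n-2)/2}\ge\exp(-1/2)>0.606$. So, with probability at least $0.303$, both $R^2\ge1/n$ and $\cos2\beta\ge0$ hold. In that case $\langle u,e'\rangle\langle v,e'\rangle>0$ and
$$\Big\|\frac{u}{|\langle u,e'\rangle|}-\frac{v}{|\langle v,e'\rangle|}\Big\|\le\frac{2\tan\phi}{R}\le\eta,$$
so that $\rho_1t\in E_\eta(\rho_1A,\rho_1B)$. Fubini's theorem gives
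$$0.303\operatorname{vol}Z(A,B)\le\mathbb E\operatorname{vol}E_\eta(\rho_1A,\rho_1B).$$

Apply this to $A=C$ and $B=-\rho D$, and note that $(\rho_1,-\rho_1\rho)$ has the law of $(\rho_1,\rho_2)$. Since $\mathbb E\|G\|^2=n-1$, Lemmas 4.1 and 4.2 yield
$$0.083\cdot0.303\ \mathbb E\operatorname{vol}Z(C,-\rho D)\le\mathbb E\operatorname{vol}(\rho_1C+S_{\eta G}\rho_2D)-W(C,D)\le\frac{\kappa\eta^2}{2n}\,W(C,D).$$
We have $\eta^2/(2n)=2/(\lambda^2-1)$ and $2/(0.083\cdot0.303)<80$. Together with (11) and $a\le s$, this proves (8).

By (8), the variable $Y=(s(C,gD)^2-1)^{1/2}$ satisfies $\mathbb P\{Y>r\}\le\min\{1,80\kappa/r^2\}$ for $r>0$. Hence $\mathbb EY\le2\sqrt{80\kappa}\le18\sqrt\kappa$. Since $s\le1+Y$, we obtain (9).

To prove (10), take the unique pair $(p,q)$ of Lemma 4.3, at a point $y$. Almost surely $a(C,gD)\le s(C,gD)<\infty$. Suppose that $p,q\ne0$ and $\phi=\angle(p,-q)<\pi/2$. Then $\phi>0$, because $s$ is finite. Choose $b_1,b_2>0$ such that $b_1p+b_2q$ is a unit vector orthogonal to $p$. Then $\|b_2q\|=1/\sin\phi$.

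By Proposition 3.1(iii), there is a normal pair $(b_1p+z,\,b_2q-z)$ at $y$ whose entries have norm at most $a(C,gD)$. For small $\varepsilon>0$,
$$p+\varepsilon z=(1-\varepsilon b_1)p+\varepsilon(b_1p+z)\in N(y;C),$$
and likewise $q-\varepsilon z\in N(y;gD)$. Uniqueness forces $z=0$. Thus $a(C,gD)\ge1/\sin\phi$, and Lemma 4.3 gives (10).

The assertion on moments follows from (8) and (10). □

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $0<\varepsilon<1$ and $\lambda=(1+20n^2/\varepsilon)^{1/2}$. With probability at least $1-\varepsilon$, both of the following hold.*

(i) *For every convex $1$-Lipschitz function $f$ on $\mathbb R^n\times\mathbb R^n$, the marginal function $m(x)=\inf\{f(x,y):y\in C\cap(gD+x)\}$ satisfies $\partial m(0)\subset(1+\lambda)\mathbb B$.*

(ii) *From every starting point in $C$, each step of the method of alternating projections multiplies the distance to $C\cap gD$ by at most $(1-\lambda^{-2})^{1/2}$.*

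*Proof.* By (8), $s(C,gD)\le\lambda$ with probability at least $1-\varepsilon$. Then (i) follows from Proposition 3.1(v). For (ii), let $y$ lie in one set and let $y'$ be its projection onto the other. Then
$$d(y',C\cap gD)^2\le d(y,C\cap gD)^2-\|y-y'\|^2,$$
and (1) gives $\|y-y'\|\ge d(y,C\cap gD)/\lambda$. □

Random linear constraints are a limiting case.

**Corollary 4.2.** *Let $0<k<n$ and $C\in\mathcal K^n$ with $\dim C\ge n-k$. Let $\Lambda$ be a $k$-dimensional affine subspace drawn from the isometry invariant measure, conditionally on meeting $C$. For $\lambda>1$,*
$$\mathbb P\{a(C,\Lambda)>\lambda\}\le\mathbb P\{s(C,\Lambda)>\lambda\}\le\frac{80k(n-k)}{\lambda^2-1}.$$

*Proof.* Let $C\subset R_0\mathbb B$, let $L$ be a $k$-dimensional linear subspace, and put $D_R=L\cap R\mathbb B$. Split the translation part of $g$ as $t_1+t_2$, with $t_1\in\rho L$ and $t_2\perp\rho L$. The invariant measure is the image of $d\rho\,dt_2$ under $\Lambda=\rho L+t_2$.

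The set $gD_R$ coincides with $\Lambda$ near $C$ if $\|t_1\|<R-R_0$, and it misses $C$ if $\|t_1\|>R+R_0$. Hence $\mathbb P\{s(C,gD_R)>\lambda\}\to\mathbb P\{s(C,\Lambda)>\lambda\}$ as $R\to\infty$. By homogeneity of the intrinsic volumes, $\kappa(C,D_R)\to k(n-k)$. Now apply (8). □

We next fix the orientation and vary only the parameter $x$ in (2). The answer then rests on a description of the steps that a nested sequence of convex sets can make. Passing to outer parallel bodies, as in the first half of the proof, is a device familiar from [7].

**Lemma 4.4.** *Let $d\ge1$ and $\delta_j\ge0$ for $j\ge0$. There are sets $T_0\supset T_1\supset\cdots$ in $\mathcal K^d$ with $d_H(T_j,T_{j+1})=\delta_j$ for all $j$ if and only if $\sum_j\delta_j^{(d+1)/2}<\infty$. In that case they can be chosen to contain $\mathbb B$. Every such sequence with $\operatorname{diam}T_0\le\Delta$ satisfies*
$$\sum_j\delta_j^{(d+1)/2}\le c_d\,\Delta^{(d+1)/2}.\tag{12}$$

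*Proof.* Let the sets be given, and consider an index with $\delta_j>0$. Then $\delta_j\le\Delta$. Choose a unit vector $u$ and a point $y\in T_j$ with $\langle u,y\rangle=h_{T_{j+1}}(u)+\delta_j$. The cap
$$\{z\in y+\Delta\mathbb B:\langle u,z-y\rangle>\Delta-\delta_j\}$$
lies in $(T_j+\Delta\mathbb B)\setminus(T_{j+1}+\Delta\mathbb B)$. It has height $\delta_j$ and base radius at least $\sqrt{\Delta\delta_j}$, so its volume is at least $c_d\Delta^{(d-1)/2}\delta_j^{(d+1)/2}$. These caps are disjoint and lie in one ball of radius $2\Delta$. This proves (12).

Conversely, assume that the series converges. Fix $N$, put $T_N=\mathbb B$, and proceed backwards. Given $T_{j+1}$, let $r\ge1$ be the minimum of $h_{T_{j+1}}$ on the unit sphere, attained at $u$. Put
$$T_j=\operatorname{conv}\big(T_{j+1}\cup\{(r+\delta_j)u\}\big).$$
Since $r\mathbb B\subset T_{j+1}$ and $h_{T_{j+1}}(u)=r$, we have $d_H(T_j,T_{j+1})=\delta_j$. For unit vectors $v$,
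$$0\le h_{T_j}(v)-h_{T_{j+1}}(v)\le\big((r+\delta_j)\langle u,v\rangle-r\big)_+\le\delta_j.$$
This difference vanishes unless $\langle u,v\rangle>1-\delta_j$, so its spherical mean is at most $c_d\delta_j^{(d+1)/2}$. Hence the spherical mean of $h_{T_0}$ is bounded independently of $N$.

As $h_{T_0}(v)\ge\langle y,v\rangle_+$ for every $y\in T_0$, all the sets lie in a ball independent of $N$. Let $N\to\infty$, and use the Blaschke selection theorem with a diagonal subsequence. □

**Theorem 4.2.** *Let $n\ge2$.*

(i) *For all $C,D\in\mathcal K^n$, the functions $a(x)=a(C,D+x)$ and $s(x)=s(C,D+x)$ on $C-D$ satisfy*
$$\|a\|_{1,n/2}\le\|s\|_{1,n/2}\le c_n\big(\operatorname{diam}(C-D)\big)^n.$$

(ii) *For every nonincreasing function $\psi:(0,1]\to[0,\infty)$ in $L^{1,n/2}$, there are $C,D\in\mathcal K^n$ with nonempty interiors such that $(0,1)^n\subset C-D$ and*
$$a(C,D+x)\ge\psi(x_n)\qquad\text{for all }x\in(0,1)^n.$$

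*In particular, $\int_{C-D}a(C,D+x)\,dx$ is finite for all $C,D\in\mathcal K^n$ if and only if $n=2$.*

*Proof.* (i) Put $K=C-D$ and $\Delta=\operatorname{diam}K\ge\operatorname{diam}C$. We may assume that $K$ has interior points. For a unit vector $e$, let $s_e(x)$ be the supremum of $\langle q,e\rangle$ over the normal pairs of $(C,D+x)$ with $\|p+q\|\le1$.

If $s(x)>\lambda\ge1$, then $s_e(x)>\lambda/\sqrt n$ for one of the $2n$ signed coordinate vectors $e$. The range $\lambda<1$ contributes at most $\operatorname{vol}K$ to $\|s\|_{1,n/2}$. It therefore suffices to show that $\|s_e\|_{1,n/2}\le c_n\Delta^n$ for a fixed $e$.

Let a line parallel to $e$ meet $K$ in the chord $x_0+[0,\ell]e$, with $\ell>0$. Put $F_\tau=F(x_0+\tau e)$, $\tau_j=2^{-j}\ell$, and
$$U_j=\bigcup_{0\le\tau\le\tau_j}F_\tau=C\cap\big(D+x_0+[0,\tau_j]e\big)\in\mathcal K^n.$$
Let $u$ be a unit normal to $K$ at its boundary point $x_0$, so that $h_C(u)+h_D(-u)=\langle u,x_0\rangle$. For $y\in F_\tau$ this gives
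$$h_C(u)-\tau\le\langle u,y\rangle\le h_C(u).$$
Thus $U_j$ lies in a slab of width $\tau_j$ orthogonal to $u$. Let $T_j$ be the projection of $U_j$ onto $u^\perp$, and put
$$\delta_j=d_H(T_j,T_{j+1}),\qquad\beta_j=\delta_j+\delta_{j+1}+2^{1-j}\Delta.$$
By (12) with $d=n-1$, we have $\sum_j\beta_j^{n/2}\le c_n\Delta^{n/2}$.

Let $\tau_{j+1}<\tau\le\tau_j$ and $y\in F_\tau$. By the slab property, some $y''\in U_{j+2}$ satisfies $\|y-y''\|\le\delta_j+\delta_{j+1}+\tau_j$. The graph of $F$ is convex. So moving $y''$ towards a point of $F_\ell$, by a fraction at most $2^{-j-2}$ of the way, produces a point $y'\in F_{\tau_{j+2}}$. Then $\|y-y'\|\le\beta_j$. Since $\tau-\tau_{j+2}\ge\tau_j/4$, inequality (4) yields
$$s_e(x_0+\tau e)\le4\beta_j/\tau_j.$$

Let $l(\lambda)$ be the length of the part of the chord where $s_e>\lambda$. It is at most the largest $\tau_j$ with $4\beta_j/\tau_j>\lambda$, and it is zero if there is no such $j$. Hence
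$$\int_0^\infty\big(\lambda\,l(\lambda)\big)^{n/2}\frac{d\lambda}\lambda\le\sum_j\tau_j^{n/2}\int_0^{4\beta_j/\tau_j}\lambda^{n/2-1}d\lambda=\frac2n\sum_j(4\beta_j)^{n/2}\le c_n\Delta^{n/2}.$$
The volume of $\{s_e>\lambda\}$ is the integral of $l(\lambda)$ over the projection of $K$ onto $e^\perp$, which has measure at most $c_n\Delta^{n-1}$. Since $n/2\ge1$, Minkowski's integral inequality gives $\|s_e\|_{1,n/2}\le c_n\Delta^n$.

(ii) Put $\tau_j=2^{-j}$, $\psi_j=\psi(\tau_{j+1})$ and $\delta_j=\tau_j\psi_j$. On $[\tau_{j+2},\tau_{j+1}]$ we have $\tau\psi(\tau)\ge\delta_j/4$, so $\sum_j\delta_j^{n/2}<\infty$. Let $T_j\supset\mathbb B$ be the subsets of $\mathbb R^{n-1}$ given by Lemma 4.4. Choose $R$ with $T_0\subset[1-R,R-1]^{n-1}$, and define
$$C=\overline{\operatorname{conv}}\bigcup_{j\ge0}\big(T_j\times\{\tau_j\}\big),\qquad D=[-R,R]^{n-1}\times[-1,0].$$
For $x\in(0,1)^n$ we have $C\cap(D+x)=\{(y,\tau)\in C:\tau\le x_n\}\ne\emptyset$.

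Let $\tau_{j+1}\le x_n<\tau_j$, and choose a unit vector $u$ with $h_{T_j}(u)-h_{T_{j+1}}(u)=\delta_j$. Consider the linear function $\langle u,y\rangle-\psi_j\tau$. On $T_i\times\{\tau_i\}$ with $i>j$, it is at most $h_{T_{j+1}}(u)$, which is its maximum on $T_j\times\{\tau_j\}$. Its maximum on $C$ is therefore attained at a point $z=(\bar y,\tau_i)$ with $i\le j$. For every $(y,\tau)\in C\cap(D+x)$,
$$\|\bar y-y\|\ge\langle u,\bar y-y\rangle\ge\psi_j(\tau_i-\tau)\ge\psi_j(\tau_i-x_n).$$
Since $d(z,C)=0$ and $d(z,D+x)=\tau_i-x_n>0$, we obtain $a(C,D+x)\ge\psi_j\ge\psi(x_n)$.

For the last assertion, use (i) when $n=2$. When $n\ge3$, apply (ii) to $\psi(\tau)=1/(\tau(1-\log\tau))$, which is nonincreasing and lies in $L^{1,n/2}\setminus L^1$. □

## 5 Comparisons with earlier results

Proposition 3.1(iv) is the form that Robinson's estimate [12] takes in our setting. For $x$ in the interior of $C-D$, it reads
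$$a(C,D+x)\le\max\Big\{1,\ \frac{\operatorname{diam}C}{d(x,\operatorname{bd}(C-D))}\Big\}.$$
Suppose that $C$ is not a point and that $C-D$ has interior points. For large $\lambda$, the right side exceeds $\lambda$ on a boundary layer whose volume is of order $1/\lambda$. It therefore lies in no space $L^{1,r}$ with $r<\infty$, and its integral remains infinite after averaging over rotations. Neither of our theorems follows from it.

The closest average-case result that we know of concerns cones.

**Theorem 5.1.** (see [1, Theorem 1.2]) *Let $n\ge3$, and let $K\subset\mathbb R^n$ be a closed convex cone with nonempty interior that contains no line. Let $L$ be a uniform random subspace of dimension $k$, $0<k<n$. Its Grassmann condition number $\mathscr C(L)$, the inverse projection distance from $L$ to the subspaces touching $K$, satisfies*
$$\mathbb P\{\mathscr C(L)>\lambda\}<6\sqrt{k(n-k)}\,/\lambda\qquad(\lambda>n^{3/2}).$$

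Corollary 4.2 is likewise uniform in the convex set, and it has the same scale $\sqrt{k(n-k)}$. The models and the quantities differ, so neither statement contains the other. By estimating the error bound constant directly, we obtain a quadratic tail, valid for all $\lambda>1$, and hence a finite mean.

In integral geometry, Schneider [15] proved that, for almost every rigid motion, the normal cones of two convex bodies have linear hulls meeting only at the origin, at every common boundary point. Estimate (8) gives quantitative information on the angle between one cone and the negative of the other, at all common points at once. Lotz and Tropp [11] study the concentration of weighted intrinsic volumes and the resulting phase transitions in kinematic formulas.

The two examples below show that the bounds of Theorem 4.1 are sharp in the senses stated there.

**Example 5.1.** Let $\dim D=k$ and $\dim C=n-k$, with $1\le k\le n/2$. Then $\kappa=k(n-k)$. Almost surely the sets meet at one point, and their normal cones there are complementary subspaces $U,U'$. By Proposition 3.1(i)–(iii),
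$$a=s=(\min_i\zeta_i)^{-1/2},$$
where $\zeta_1,\dots,\zeta_k$ are the squared sines of the principal angles between $U$ and $U'$. For uniformly distributed subspaces, these have joint density on $(0,1)^k$ proportional to
$$\prod_{i<j}|\zeta_i-\zeta_j|\ \prod_i\zeta_i^{-1/2}(1-\zeta_i)^{(n-2k-1)/2};$$
see [9]. Conditioning on the sets meeting multiplies this density by $[U,U']=\prod_i\zeta_i^{1/2}$. The result is homogeneous of degree $\kappa/2-k$ in the variables $1-\zeta_i$. Scaling these variables gives
$$\mathbb P\{a>\lambda\}=1-(1-\lambda^{-2})^{\kappa/2}\qquad(\lambda>1).$$
It follows that
$$\mathbb E\,a\ge\int_0^\infty\Big(1-\exp\big(-\tfrac{\kappa}{2\lambda^2}\big)\Big)d\lambda=\sqrt{\pi\kappa/2}.$$
With $k=\lfloor n/2\rfloor$, this shows that (8) and (9) are optimal up to absolute factors. In particular, the supremum of $\mathbb E\,a(C,gD)$ over all pairs allowed in Theorem 4.1 lies between $n/2$ and $1+9n$.

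**Example 5.2.** Let $C=D=\mathbb B$. Then $\pi_k=2^{-n}\binom nk$ and $\kappa=n(n-1)/4$. The translation $t$ is uniform in $2\mathbb B$, and the angle $\phi$ in Proposition 3.1(i) satisfies $\|t\|=2\cos(\phi/2)$. Hence
$$\mathbb P\{s>1/\sin\theta\}=1-\cos^n(\theta/2)\sim n\theta^2/8\qquad(\theta\downarrow0).$$
Since $a\le s$ and $n/8=\kappa/(2(n-1))$, equality holds in (10).

**Remark 5.1.** Bolte, Daniilidis, Ley and Mazet [5, Section 4.3] constructed nested planar convex bodies whose consecutive Hausdorff distances are not summable. They used them to build a convex function without the Kurdyka–Łojasiewicz property. The idea of stacking nested sets in Theorem 4.2(ii) comes from their example. Lemma 4.4 identifies all possible sequences of distances, in every dimension, and this is what yields the exact exponent $n/2$.

**Remark 5.2.** For a fixed convex Lipschitz objective and $C,D\in\mathcal K^n$, the marginal function (2) is convex and bounded on $C-D$. Integration along coordinate lines shows that its gradient is integrable. The loss of integrability for $n\ge3$ thus comes from requiring one constant to serve all objectives.

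## 6 Conclusions

For compact convex sets in $\mathbb R^n$, $n\ge2$, whose dimensions add up to at least $n$, the best constant in the intersection formula has mean $O(n)$ under a random isometry conditioned on intersection. Its tail has exact order $\lambda^{-2}$ unless one of the sets is a point. Under translations alone, the optimal integrability class is $L^{1,n/2}$. We have not determined the best absolute constant in (8), and we have not treated intersections of more than two sets.
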